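# Covariate Shift in Random Feature Regression at Every Polynomial Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact formulas for nonlinear random feature regression under covariate shift have concerned the proportional regime, in which only linear functions can be learned. We compute the bias and variance when the sample size and the width grow like arbitrary powers of the dimension, at least linearly. The training covariates are anisotropic Gaussian, the target may be nonlinear, and the activation need not be continuous. The formulas hold at individual test points, so the test distribution may be non-Gaussian, uncentered or singular. They recover the main theorem of Tripuraneni, Adlam and Pennington (2021) and identify a case in which that theorem needs an additional variance term. They also reveal an effect absent from the proportional regime: the mean predictor extrapolates in the norm of the input by Hermite interpolation, gaining one order each time the sample size and width grow by the square of the dimension. The linear relation between shifted and unshifted error persists at every polynomial scale.

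## 1. Introduction

Predictors are routinely evaluated on inputs unlike those they were trained on. Random feature regression is one of the few nonlinear models for which the cost of this mismatch can be computed exactly. Tripuraneni, Adlam and Pennington (2021), henceforth TAP, did so in their Theorem 5.1. They assume a linear target, centered Gaussian training and test distributions, and a sample size $m$ and width $p$ proportional to the dimension $d$.

In that regime the nonlinear part of the features acts as noise. The model learns nonlinear functions only when $m$ and $p$ are higher powers of $d$, and then a new difficulty appears. High-dimensional training inputs lie in a thin shell, while a shifted input can be $\sqrt d$ shell widths away. Parts of the fitted function that are invisible in the unshifted error can then determine the shifted error.

### 1.1 Summary of contributions

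Let $\min(m,p)\asymp d^\kappa$ for a real $\kappa\ge1$. In this paper we:

1. Compute the variance at a deterministic test point of arbitrary direction, for every $\kappa$ and for nonlinear targets (Theorem 5.1(a)).
2. Show that the bias is that of a population ridge regression, and evaluate it by a radial extrapolation formula outside a finite set of transition exponents (Theorem 5.1(b)).
3. Deduce formulas for general test distributions, and extend the linear trend between shifted and unshifted error to every $\kappa$ (Corollary 5.1 and Proposition 5.1).
4. Find the term missing from TAP's variance when the activation is centered at the training scale but not at the test scale (Proposition 6.1).

### 1.2 Related work

In the proportional regime, Mei and Montanari (2022) computed the unshifted error. Mel and Pennington (2022) studied anisotropy, and Lee et al. (2023) studied disagreement between models under shift. Latourelle-Vigeant and Paquette (2023) give an equivalent for the empirical test error that allows train–test mismatch and is expressed through the kernel matrices of the given data. Out-of-distribution formulas are also available for linear ridge regression (Patil et al., 2024), for linear random features (Atanasov et al., 2025), and, by the replica method, for kernel regression (Canatar et al., 2021).

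At polynomial scales the closest result is that of Hu, Lu and Misiakiewicz (2024), for data uniform on the sphere and no shift. Pandit et al. (2024) and Rizzi et al. (2026) treat kernel regression on anisotropic data, also without shift. Defilippis et al. (2024) obtain unshifted random feature equivalents under concentration assumptions on the eigenfunctions, and our equation (3) has the same form as their fixed point. Jacot et al. (2020) described the mean predictor of Gaussian random features by an effective ridge.

Our proof does not assume Gaussian equivalence. It uses leave-one-out resolvent identities, as in Louart et al. (2018), the small-ball method of Koltchinskii and Mendelson (2015), a moment bound in the style of Taqqu (1977), and Fischer decompositions (Shapiro, 1989). We prove the versions that we need.

## 2. Preliminaries

### 2.1 Problem setup and notation

We absorb the usual factor $d^{-1/2}$ into the inputs. The training inputs $x_1,\dots,x_m$ are i.i.d. from $P=\mathcal N(0,S)$, where $S=\Sigma/d\succ0$. We work in an eigenbasis, so that $S=\operatorname{diag}(S_1,\dots,S_d)$, and write $s=\operatorname{tr}S$.

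The weights $w_1,\dots,w_p$ are i.i.d. $\mathcal N(0,\mathrm{Id})$. With $f_x=(\sigma(w_a\cdot x))_{a\le p}$ and $F=[f_{x_1},\dots,f_{x_m}]$, the predictor is
$$\hat y(x)=\sum_{i=1}^m u_i(x)\,(y(x_i)+\varepsilon_i),\qquad u(x)=(F^\top F+p\gamma\,\mathrm{Id})^{-1}F^\top f_x .$$
The noises $\varepsilon_i$ are independent and centered, with variance $\sigma_\varepsilon^2$.

A *profile* is a smooth function $\chi$ on $(0,\infty)$ with $|\chi(t)|\le Ct^{-C}e^{Ct}$. The target is a finite sum
$$y(x)=\sum_{j\ge0}\chi_j(|x|^2)\,\langle\beta_j,x^{\otimes j}\rangle,$$
where the $\chi_j$ are fixed profiles and the tensors $\beta_j$ have i.i.d. standard Gaussian entries. TAP's target has $\chi_1\equiv1$ and no other terms. The bias and variance at $x$ are
$$B(x)=\mathbb E_\beta\big(y(x)-\mathbb E\hat y(x)\big)^2,\qquad V(x)=\mathbb E_\beta\operatorname{Var}\hat y(x).$$
As in TAP, the inner averages are over the inputs, weights and noise.

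For a tuple $I\in[d]^j$ and a vector $v$, let $v^I=v(I_1)\cdots v(I_j)$, and likewise $S^I=S_{I_1}\cdots S_{I_j}$. The vector of squared coordinates of $x$ is $x^2$. For $z\sim\mathcal N(0,1)$ define
$$\mu_j(t)=t^{-j/2}\,\mathbb E\big[\sigma(\sqrt t z)\,\mathrm{He}_j(z)\big].$$
Under the assumptions below each $\mu_j$ is a profile, and the heat equation gives $\mu_j'=\mu_{j+2}/2$.

Let $H=L^2(\mathcal N(0,\mathrm{Id}))$ and $\psi_x(w)=\sigma(w\cdot x)$. Define $T:H\to L^2(P)$ by $(Ta)(x)=\langle a,\psi_x\rangle$. The *population ridge fit* of $y$ with ridge $\nu$ is
$$y_\nu(x)=\langle a_\nu,\psi_x\rangle,\qquad a_\nu=(T^*T+\nu)^{-1}T^*y .$$

### 2.2 Assumptions

**Assumption 1.** For a real $\kappa\ge1$ we have $\min(m,p)\asymp d^\kappa$, $\max(m,p)\le d^C$ and $\gamma\asymp\max(1,m/p)$. We set $k=\lceil\kappa\rceil$.

When $p\gtrsim m$, this allows any fixed $\gamma>0$.

**Assumption 2.** We have $\|\Sigma\|\le C$ and $s\to s_\infty>0$. If $\kappa>1$, then also $\|\Sigma^{-1}\|\le C$.

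**Assumption 3.** The activation is measurable and $|\sigma(z)|\le Ce^{C|z|}$. For every $j\le\kappa$ with $\chi_j\not\equiv0$, we have $\mu_j(s_\infty)\ne0$.

A scale $t>0$ is *admissible* if, for each integer $0\le j<\kappa$, either $\mu_j(s_\infty)\neq0$ or $\mu_j(t)=0$. The training scale $s_\infty$ is always admissible. For ReLU every scale is admissible.

## 3. Motivating example: the sine activation

Take $\sigma=\sin$ and the linear target. The functions $Ta$ are $e^{-t/2}$ times odd power series in $x$, where $t=|x|^2$. To fit $\beta\cdot x$, the model must cancel the factor $e^{-t/2}$.

With polynomials of degree $2L+1$, it can cancel this factor to order $L$ at $t=s$. Theorem 5.1 confirms that it does so. For $2L+1<\kappa<2L+3$ and $|x^2|^2=O(1/d)$,
$$B(x)=t\Big(1-e^{-(t-s)/2}\sum_{l=0}^{L}\frac{(t-s)^l}{2^l\,l!}\Big)^2+o(1).\tag{1}$$
The unshifted bias vanishes for every $\kappa>1$. The shifted bias keeps changing, at $\kappa=3,5,7,\dots$.

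## 4. Definition of the radial extrapolant

**Definition 4.1.** For an integer $0\le n\le\kappa$, let $L_n=\lfloor(\kappa-n)/2\rfloor$. The degree $n$ is *nondegenerate* if the functions
$$t^l\mu_{n+2l}(t),\qquad 0\le l\le L_n,$$
have nonzero Wronskian at $s_\infty$. In that case $\mathcal J_n\chi$ is the linear combination of these functions that agrees with $\chi$ at $s$ in its value and its first $L_n$ derivatives.

The degree $j$ of the target is *matched* if $\chi_j$ is a constant multiple of $\mu_j$. We then set $\mathcal J_j\chi_j=\chi_j$, whether or not $j$ is nondegenerate.

Absent degrees are matched. The linear target is matched for ReLU, softplus, GELU and SiLU, because their odd parts are linear.

## 5. Covariate shift at polynomial scales

### 5.1 Main results

Let $\Omega(t)=\sum_{j>k}\mu_j(t)^2t^j/j!$. For $\nu>0$ and $v\in\mathbb R_+^d$ with $t=\sum_lv(l)$, define
$$Q_I=\frac{\nu}{\nu+\mu_k(s)^2S^I},\qquad \Pi_r(v)=\Omega(t)+\frac{\mu_k(t)^2}{k!}\sum_{I\in[d]^k}v^IQ_I^r\qquad(r=1,2).\tag{2}$$
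Write $\Pi_r^0=\Pi_r((S_1,\dots,S_d))$. The effective ridge $\nu$ is the solution of
$$m\nu g\theta=\gamma,\qquad g=1-\frac{\Pi_1^0}{m\nu}>0,\qquad \theta=1-\frac{\Pi_1^0}{p\nu}>0.\tag{3}$$
The quantity $\Pi_1^0$ is bounded and $\Pi_1^0/\nu$ is nonincreasing in $\nu$. Hence the solution exists, is unique, and satisfies $\nu\asymp d^{-\kappa}$ and $g,\theta\asymp1$.

Put $c_g=\Pi_2^0/(mg\nu)$ and $c_\theta=\Pi_2^0/(p\theta\nu)$, and define
$$\mathcal U(v)=\frac{(1+c_\theta)\Pi_1(v)-\Pi_2(v)}{mg\nu\,(1+c_g+c_\theta)},\qquad \mathcal A(v)=\frac{c_g\Pi_1(v)+\Pi_2(v)}{\theta\,(1+c_g+c_\theta)}.\tag{4}$$
With all sums over $I$ running through $[d]^k$, the equivalents of the variance and bias are
$$\mathcal V(v)=\Big(\sigma_\varepsilon^2+\sum_{j>k}\chi_j(s)^2s^j+\chi_k(s)^2\sum_IS^IQ_I^2\Big)\mathcal U(v)+\frac{\chi_k(s)^2\mu_k(s)^2}{p\nu^2}\sum_I(S^IQ_I)^2\,\mathcal A(v),\tag{5}$$
$$\mathcal B(v)=\sum_{j<k}\big(\chi_j(t)-\mathcal J_j\chi_j(t)\big)^2t^j+\sum_Iv^I\Big(\chi_k(t)-\chi_k(s)\mu_k(s)\mu_k(t)\frac{S^IQ_I}{\nu}\Big)^2+\sum_{j>k}\chi_j(t)^2t^j.\tag{6}$$

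**Theorem 5.1.** *Let Assumptions 1–3 hold. Let $x=x_d$ be any deterministic sequence such that $|x|^2$ converges to an admissible scale.*

**(a)** *We have $V(x)=\mathcal V(x^2)+o(1)$.*

**(b)** *Suppose that each degree $j$ of the target satisfies one of the following conditions:*

- *(i) $j$ is matched;*
- *(ii) $j=1$ and $\kappa<2$;*
- *(iii) $|x^2|^2=O(1/d)$, and every $n\le\kappa$ with the parity of $j$ either is nondegenerate or has $\mu_n\equiv0$.*

*Then*
$$B(x)=\mathbb E_\beta\big(y(x)-y_\nu(x)\big)^2+o(1).$$
*If, in addition, no unmatched degree has $\kappa-j\in\{2,4,6,\dots\}$, then $B(x)=\mathcal B(x^2)+o(1)$.*

For ReLU and the linear target, both explicit formulas therefore hold for every $\kappa$, every test scale and every test direction.

**Corollary 5.1.** *The errors in Theorem 5.1 are uniform over all $x$ with $|x|^2$ in a fixed compact set of admissible scales, subject to $|x^2|^2\le C/d$ when (iii) is used. The formulas can thus be integrated against any test distribution on this set.*

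*They can also be integrated against $\mathcal N(0,\Sigma^*/d)$ when $\|\Sigma^*\|\le C$ and $\operatorname{tr}\Sigma^*/d$ tends to an admissible scale $s_*$. In that case the integrals of $\mathcal V(x^2)$ and $\mathcal B(x^2)$ are $\mathcal V(v)+o(1)$ and $\mathcal B(v)+o(1)$, where $v=\operatorname{diag}(\Sigma^*)/d$.*

**Remark 5.1.** TAP's setting is the Gaussian case with $\kappa=1$ and the linear target. Write $\tilde x$ for their fixed point, and use their notation for the rest of this remark. In the limit,
$$m\nu=\rho/\tilde x,\quad g=\gamma\tau,\quad\theta=\gamma\bar\tau,\quad \Pi_1=\rho_*(\omega_*+\mathcal I^*_{1,1}),\quad \Pi_2=\rho_*(\omega_*+\phi\mathcal I^*_{1,2}),$$
$$c_g=\rho\bar\tau(\omega+\phi\mathcal I_{1,2}),\qquad c_\theta=\tfrac\psi\phi\rho\tau(\omega+\phi\mathcal I_{1,2}),\qquad \partial_\gamma\tilde x=-\frac{\tilde x}{\gamma(1+c_g+c_\theta)}.$$
Using $\mathcal I_{1,1}=\phi\mathcal I_{1,2}+\tilde x\mathcal I_{2,2}$ and its starred version, (5) becomes their variance. Formula (6) becomes their bias with $\xi=\mu_1(s_*)/\mu_1(s)$, which equals their $\sqrt{\rho_*/\rho}$ unless $\mu_1$ changes sign between the two scales.

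### 5.2 Linear trends at every scale

As in TAP, the ridgeless limit is taken in the asymptotic formulas.

**Proposition 5.1.** *Suppose $p>m$ and $\Omega(s)>0$. As $\gamma\downarrow0$, $\nu$ tends to the root of $\Pi_1^0=m\nu$, and*
$$\mathcal B(v)+\mathcal V(v)\longrightarrow E_\infty(v)+\frac{C_0\,\Pi_1(v)}{p-m}.$$
*Here $E_\infty(v)$, $\Pi_1(v)$ and $C_0\ge0$ do not depend on $p$, and $C_0$ does not depend on $v$. Hence the error is nonincreasing in $p$. As $p$ varies, the shifted error is an affine function of the unshifted error, with slope $\Pi_1(v)/\Pi_1^0$.*

This extends the linear relation in TAP's Proposition 5.6 to models that learn nonlinear functions.

## 6. Analysis of the assumptions

Admissibility cannot be dropped, even when $\kappa=1$.

**Proposition 6.1.** *Let Assumptions 1–3 hold with $\kappa=1$. Suppose that $s$ does not depend on $d$ and that $\mu_0(s)=0$. Then Theorem 5.1(a) holds at every positive test scale after replacing $\Pi_r(v)$ in (4) by*
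$$\Pi_r(v)+\mu_0(t)^2Q_\circ^{\,r},\qquad Q_\circ=\frac{\nu}{\nu+\frac12\mu_2(s)^2\operatorname{tr}S^2}.$$

For the linear target with $p\asymp m$ and $\mu_0(t)\ne0$, this increases the variance by an amount of order one. An example is
$$\sigma(z)=\sin z+\cos z-e^{-1/2},\qquad\Sigma=\mathrm{Id},\qquad\Sigma^*=2\,\mathrm{Id}.$$
It satisfies TAP's hypotheses, so their variance formula needs this correction. Their reduction to centered activations relies on a lower bound proportional to $\mu_0(s)^2$, which vanishes here.

## 7. Conclusion

At every polynomial scale, the variance depends on the test point only through the two numbers $\Pi_1$ and $\Pi_2$. The bias also records how the model extrapolates in the norm of the input.

Some questions remain open. For an unmatched degree with $\kappa-j\in\{2,4,\dots\}$, we identify the bias with that of population ridge regression but give no closed form. We give no convergence rates. We also do not treat $\gamma=0$ exactly, or fixed $\gamma$ when $p\ll m$.

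---

# Appendix

## A. Useful inequalities

Put $N=p\gamma$. Then $m,p\lesssim N$ and $N/(mp)\asymp d^{-\kappa}$. For functions, $\|\cdot\|$ and $\|\cdot\|_4$ denote the $L^2$ and $L^4$ norms under the relevant Gaussian measure.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(d^{-K})$ for every $K$. The random variables whose expectations we take have polynomially bounded moments, so such complements contribute $O(d^{-K})$.

Let $W$ and $X$ be the weight and data matrices. Standard Gaussian tail bounds and Rosenthal's inequality give the following w.o.p.

- The quantities $|x_i|^2-s$, $w_a^\top Sw_a-s$, $x_i\cdot x_l$ $(i\ne l)$ and $w_a^\top Sw_b$ $(a\neq b)$ are at most $d^{-1/4}$ in absolute value.
- We have $|x_i^2|^2\lesssim1/d$, $\|WS^{1/2}\|^2\lesssim1+p/d$ and $\|X\|^2\lesssim1+m/d$.
- The vector $f_x$ and the columns of $F$ have squared norm $O(p)$. The rows of $F$ have squared norm $O(m)$.

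### A.1 Moment and sampling inequalities

**Lemma A.1.** *Let $v_1,\dots,v_n$, with $n\le d^C$, satisfy $|v_i|\asymp1$ and $|v_i\cdot v_l|\le d^{-1/4}$ for $i\ne l$. Let $z$ be standard Gaussian and $f(z)=\pi(z)+\sum_ib_i\sigma(v_i\cdot z)$, where $\pi$ is a polynomial of bounded degree. Then $\|f\|_4\lesssim\|f\|+|b|$.*

*Proof.* Fix a large $D\ge\deg\pi$. By hypercontractivity, the part of $f$ in Wiener chaoses of order at most $D$ has $L^4$ norm $O(\|f\|)$. The remainder is $\sum_ib_i\zeta_i$, where $\zeta_i$ is a function of $v_i\cdot z$ with bounded moments and no chaos of order at most $D$.

Expand the fourth moment of the remainder. Terms in which every index is repeated total $O(|b|^4)$. Suppose an index $i$ occurs once. The projection of $v_i$ onto the span of the other vectors in that term has length $O(d^{-1/4})$. By Mehler's formula, the conditional expectation of $\zeta_i$ given the other Gaussians has norm $O(d^{-D/4})$. Such terms total $O(n^2|b|^4d^{-D/4})$, which is $O(|b|^4)$ for large $D$. ∎

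W.o.p. the lemma applies both to the vectors $S^{1/2}w_a$ and to the vectors $x_i$.

**Lemma A.2.** *W.o.p., for all $b\in\mathbb R^p$, the function $\varphi_b(x')=b\cdot f_{x'}/\sqrt N$ satisfies*
$$m\|\varphi_b\|_4^2\lesssim\sum_i\varphi_b(x_i)^2+|b|^2 .$$
*The same holds with samples and features interchanged.*

*Proof.* Condition on typical weights, and let $\mathcal T=\{b:\|\varphi_b\|=1,\ |b|^2\le\epsilon m\}$ with $\epsilon\le1$. On $\mathcal T$, Lemma A.1 and the Paley–Zygmund inequality give $\mathbb E\min(|\varphi_b|,1)\ge c_0>0$, where $c_0$ does not depend on $\epsilon$.

By symmetrization and contraction, the expected supremum over $\mathcal T$ of the empirical deviation of $\min(|\varphi_b|,1)$ is at most
$$C\sqrt{\epsilon m/N}\,\sqrt{p/m}\lesssim\sqrt\epsilon.$$
Choose $\epsilon$ small. By the bounded differences inequality, with probability $1-e^{-cm}$ we have $m^{-1}\sum_i\varphi_b(x_i)^2\ge c_0^2/4$ throughout $\mathcal T$. Homogeneity gives the claim for the $L^2$ norm, and Lemma A.1 upgrades it to $L^4$. The interchanged statement has the same proof. ∎

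### A.2 Polynomial inequalities

All polynomials in this subsection are homogeneous of bounded degree. The Fock norm of $\pi=\sum_{\mathbf n}c_{\mathbf n}w^{\mathbf n}$ is given by $\|\pi\|_F^2=\sum_{\mathbf n}\mathbf n!\,c_{\mathbf n}^2$. The Wick map $\pi\mapsto{:}\pi{:}=e^{-\Delta/2}\pi$ is an isometry onto the corresponding chaos of $H$, and it fixes harmonic polynomials.

Put $q=w^\top Sw$, which has the same law as $|x_1|^2$. Let $\mathsf S$ be the operator that multiplies the monomial $w^I$ by $S^I$. For $\pi$ of degree $n$, Gaussian integration by parts gives
$$\psi_x=\sum_{j\ge0}{:}\pi_j{:}\ \text{ with }\ \pi_j=\frac{\mu_j(|x|^2)}{j!}(x\cdot w)^j,\qquad (T{:}\pi{:})(x)=\mu_n(|x|^2)\pi(x),\tag{7}$$
$$\mu_n(q)\,\pi=T^*\zeta\quad\text{for some }\zeta\text{ with }\|\zeta\|^2=\langle\pi,\mathsf S^{-1}\pi\rangle_F.\tag{8}$$
In (8), $\zeta$ is the Wick version of $\pi\circ S^{-1/2}$ in the standard Gaussian variable $S^{-1/2}x$.

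For diagonal $M$, the operator $\Delta_M=\sum_lM_l\partial_l^2$ is the Fock adjoint of multiplication by $w^\top Mw$. The product rule reads
$$\Delta_M\big((w^\top M'w)\,\pi\big)=2\operatorname{tr}(MM')\,\pi+4(MM'w)\cdot\nabla\pi+(w^\top M'w)\,\Delta_M\pi.\tag{9}$$
Taking $M'=M$ and inducting on the degree gives
$$2\operatorname{tr}M^2\preceq\Delta_M\Delta_M^*\preceq C\operatorname{tr}M^2.$$
In particular, $\Delta$ has norm $O(\sqrt d)$ and multiplication by $q$ has norm $O(d^{-1/2})$.

**Lemma A.3.** *(a) Let $|x|=O(1)$, and obtain $\pi$ from $(x\cdot w)^n$ by multiplying its coefficients by bounded numbers. Then the Fock projections $\pi^\flat$ onto $\ker\Delta$ and $\pi^\sharp$ onto $\ker\Delta_\Sigma$ are within $O(d^{-1/2})$ of $\pi$.*

*(b) Every $\pi$ can be written as $\sum_rq^r\eta_r$, with $\eta_r$ harmonic and homogeneous and $\|\eta_r\|_F\lesssim d^{r/2}\|\pi\|_F$. The decomposition is linear and preserves the parity in each coordinate.*

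*Proof.* (a) Comparing coefficients with those of $(\sum_l|x(l)|w(l))^n$ gives $\|\Delta_M\pi\|_F=O(1)$ for $M\in\{\mathrm{Id},\Sigma\}$. In both cases $\Delta_M\Delta_M^*\succeq cd$, which gives the claim.

(b) We show by induction on the degree that $(c+\Delta q)^{-1}$ is bounded for bounded $c\ge0$. By (9), $c+\Delta q=c'+q\Delta+O(1/d)$ with $c'=c+2s$. In degrees 0 and 1 we have $q\Delta=0$. In higher degrees,
$$(c'+q\Delta)^{-1}=\big(\mathrm{Id}-q(c'+\Delta q)^{-1}\Delta\big)/c'.$$
The inner inverse acts two degrees lower and $\|q\|\|\Delta\|=O(1)$, so the induction closes.

Now $\pi'=(\Delta q)^{-1}\Delta\pi$ has norm $O(\sqrt d\,\|\pi\|_F)$, and $\pi-q\pi'$ is harmonic. Repeat with $\pi'$. Both $q$ and $\Delta$ preserve parities. ∎

## B. Test distributions and linear trends

*Proof of Corollary 5.1.* If uniformity failed, a subsequence with convergent $|x|^2$ would contradict Theorem 5.1.

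For Gaussian $x$, w.o.p. $|x|^2=s_*+o(1)$ and $|x^2|^2=O(1/d)$, and the same argument gives uniformity on this event. The complement is negligible because $|u(x)|^2\le|f_x|^2/N$. Finally, Wick's formula gives
$$\sum_{I\in[d]^k}\big|\mathbb E(x^2)^I-v^I\big|\lesssim\operatorname{tr}\big[(\Sigma^*/d)^2\big]\lesssim1/d.\tag{10}$$
Indeed, every pairing other than the diagonal one contains a cycle of length at least two. A cycle of length $c\ge2$ contributes at most the $c$-th power of the Frobenius norm of $\Sigma^*/d$. The formulas (5) and (6) are affine in the $v^I$, with bounded coefficients that are equicontinuous in $t$ near $s_*$. The claim follows. ∎

*Proof of Proposition 5.1.* By (3), $g\to0$ and $\theta\to1-m/p$, and $\nu$ has the stated limit. Then (4) gives
$$\mathcal U\to\frac{\Pi_1-\Pi_2}{\Pi_2^0}+\frac{\Pi_1}{\nu(p-m)},\qquad \frac{\mathcal A}p\to\frac{\Pi_1}{p-m}.$$
Substitute these limits into (5). The bias (6) depends on $p$ only through $\nu$, whose limit does not depend on $p$. ∎

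## C. Proof of Theorem 5.1

### C.1 A system symmetric in samples and features

A *source* is a pair $(y,h)$ consisting of a function of the input and a function of the weight. Given a source, let $(\alpha,b)\in\mathbb R^m\times\mathbb R^p$ solve
$$\alpha+F^\top b/\sqrt N=(y(x_i))_i,\qquad b-F\alpha/\sqrt N=(h(w_a))_a .$$
The matrix of this system is the identity plus a skew-symmetric matrix, so its inverse has norm at most 1. Define
$$R(x')=y(x')-\frac{b\cdot f_{x'}}{\sqrt N},\qquad A=h+\frac1{\sqrt N}\sum_i\alpha_i\psi_{x_i},\qquad J=|\alpha|^2+|b|^2 .$$
Then $\alpha_i=R(x_i)$, $b_a=A(w_a)$ and $J=\sum_i\alpha_iy(x_i)+\sum_ab_ah(w_a)$.

We use two kinds of source.

- A *label source* is $(y,0)$ with $y(x')=\chi(|x'|^2)x'^I$. Then $R=y-\hat y$, where from now on $\hat y$ is the noiseless fit. Our estimates are uniform over tuples $I$ of bounded length and over $\chi$ in a bounded subset of a finite-dimensional space of profiles.
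- The *test source* is $(0,\psi_x)$. When needed, its quantities carry the subscript $x$. Here $\alpha=-\sqrt N\,u(x)$ and $A_x=\psi_x-\sum_iu_i(x)\psi_{x_i}$.

Let $G=(\mathrm{Id}+F^\top F/N)^{-1}$ and $\Theta=(\mathrm{Id}+FF^\top/N)^{-1}$. W.o.p. their diagonal entries lie in $[c,1]$. A superscript $(1)$ denotes deletion of the first sample and $[1]$ denotes deletion of the first feature, with $N$ unchanged. Schur complements give
$$\alpha_1=G_{11}R^{(1)}(x_1),\qquad b_1=\Theta_{11}A^{[1]}(w_1),\qquad G_{11}^{-1}=1+\frac{f_{x_1}^\top\Theta^{(1)}f_{x_1}}N=1+\frac{J^{(1)}_{x_1}}N.\tag{11}$$

In the variables $(\alpha,-b)$, the system has a symmetric matrix $\mathsf M$. Deleting index $i$ changes a bilinear form $\xi'^\top\mathsf M^{-1}\xi$ by $(\mathsf M^{-1}\xi')_i(\mathsf M^{-1}\xi)_i/(\mathsf M^{-1})_{ii}$. So if $(\alpha',b')$ is the solution for the source $(0,\psi_{x'})$, then
$$|R(x')-R^{(1)}(x')|=\frac{|R^{(1)}(x_1)\,\alpha_1'|}{\sqrt N},\qquad|R(x')-R^{[1]}(x')|=\frac{|A^{[1]}(w_1)\,b_1'|}{\sqrt N}.\tag{12}$$
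The corresponding identities for $A$ hold with samples and features interchanged.

For a label source, put
$$\mathcal E(y)=d^{-K}+\min_{a\in H}\big(\|y-Ta\|^2+d^{-\kappa}\|a\|^2\big),$$
where $K$ is fixed and as large as needed. Let $\Lambda=m\mathcal E(y)$ for a label source and $\Lambda=p$ for the test source.

**Lemma C.1.** *For the test source, $J+m\|R\|_4^2+p\|A\|_4^2\lesssim p$ w.o.p. For both kinds of source,*
$$m\,\mathbb E\|R^{(1)}\|_4^2+p\,\mathbb E\|A^{[1]}\|_4^2\lesssim\Lambda.$$

*Proof.* For the test source, $J\le|f_x|^2\lesssim p$. Apply Lemma A.2 to $R$ and to $A-\psi_x$. The same argument applies after a deletion.

For a label source, Lemma A.2 gives $p\|A\|_4^2\lesssim J$ w.o.p. For any $a\in H$,
$$J=\sum_i\alpha_i(y-Ta)(x_i)+\sqrt N\langle a,A\rangle\lesssim\sqrt J\,\Big(\sum_i(y-Ta)(x_i)^2+\frac Np\|a\|^2\Big)^{1/2}.$$
Hence $\mathbb EJ\lesssim\Lambda$, also after a deletion. This bounds $A^{[1]}$.

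By (11), $m\mathbb E\|R^{(1)}\|^2\lesssim m\mathbb E\alpha_1^2+d^{-K}\lesssim\Lambda$. Taylor expansion of $\chi$ at $s$ shows that $y$ is within $O(d^{-K})$ in $L^4(P)$ of a polynomial of bounded degree. Lemma A.1 therefore gives, w.o.p.,
$$\|R^{(1)}\|_4\lesssim\|R^{(1)}\|+|b^{(1)}|/\sqrt N+d^{-K}.$$
Squaring and taking expectations completes the proof. ∎

### C.2 Concentration of the diagonal entries

**Lemma C.2.** *Both $G_{11}-\mathbb EG_{11}$ and $\Theta_{11}-\mathbb E\Theta_{11}$ tend to zero in probability.*

*Proof.* By symmetry it suffices to treat $G$. Fix typical weights and a matrix $0\preceq M\preceq\mathrm{Id}$. If $\sigma$ is Lipschitz, the Gaussian Poincaré inequality gives
$$\operatorname{Var}_{x_1}\big(f_{x_1}^\top Mf_{x_1}/N\big)\lesssim(1+p/d)\,p/N^2\to0 .$$
A general $\sigma$ is within $\epsilon$ of a Lipschitz function in $L^2(\mathcal N(0,t))$, simultaneously for all $t$ near $s_\infty$. This replacement changes the quadratic form by $O(\epsilon p/N)=O(\epsilon)$ in $L^1$. So the form concentrates in $L^1$, uniformly in $M$.

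Taking $M=\Theta^{(12)}$ and using (11) gives $G_{11}^{(2)}-G_{22}^{(1)}\to0$ in probability. Also $G_{11}-G_{11}^{(2)}=G_{12}^2/G_{22}$, and $\mathbb EG_{12}^2\le1/(m-1)$ by exchangeability. Therefore
$$\mathbb E|G_{11}-\operatorname{tr}G/m|\le\mathbb E|G_{11}-G_{22}|\to0.$$

Deleting a sample changes $\operatorname{tr}G$ by $O(1)$. Deleting a feature changes it by at most the squared norm of that row of $F/\sqrt N$. The Efron–Stein inequality gives $\operatorname{Var}\operatorname{tr}G\lesssim m+p(m/N)^2\lesssim m$, so $\operatorname{tr}G/m$ concentrates. ∎

### C.3 The mean predictor

Write $\|a\|_\nu^2=\|Ta\|^2+\nu\|a\|^2$ and $e_x=\nu(T^*T+\nu)^{-1}\psi_x$.

**Lemma C.3.** *Let $g=\mathbb EG_{11}+o(1)$ and $\theta=\mathbb E\Theta_{11}+o(1)$ be any numbers in $(0,1]$, and let $\nu=\gamma/(mg\theta)$.*

*(a) For a label source, let $\bar a(w)=pN^{-1/2}\,\mathbb E[b_1\mid w_1=w]$. Then $\mathbb E\hat y(x)=\langle\bar a,\psi_x\rangle$, and*
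$$\|\bar a-a_\nu\|_\nu^2=o(\mathcal E(y)),\qquad\operatorname{Var}\hat y(x)\lesssim\mathcal E(y).$$

*(b) For the test source, $\|\mathbb EA_x-e_x\|\to0$ and $\mathbb EJ_x/p=\theta\langle\psi_x,e_x\rangle+o(1)$.*

*Proof.* Let $\bar\alpha(x')=\mathbb E[\alpha_1\mid x_1=x']$ and $\bar b(w)=\mathbb E[b_1\mid w_1=w]$. Exchangeability gives the formula for $\mathbb E\hat y(x)$, as well as
$$\mathbb ER=y-\frac p{\sqrt N}T\bar b,\qquad\mathbb EA=h+\frac m{\sqrt N}T^*\bar\alpha.\tag{13}$$

The function $R^{(1)}$ is independent of $x_1$. Starting from (11), apply Cauchy–Schwarz conditionally on $x_1$, then Cauchy–Schwarz in $x_1$, then Minkowski's inequality. With Lemmas C.1 and C.2 this gives
$$\|\bar\alpha-g\,\mathbb ER^{(1)}\|^2\le\big(\mathbb E(G_{11}-g)^4\big)^{1/2}\,\mathbb E\|R^{(1)}\|_4^2=o(\Lambda/m).$$
In (12), exchangeability gives $\mathbb E\alpha_1'^2\le p\|\psi_{x'}\|^2/m$. Hence
$$\|\mathbb ER-\mathbb ER^{(1)}\|^2\lesssim\frac{p}{Nm}\,\mathbb E\|R^{(1)}\|^2=o(\Lambda/m).$$
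The same arguments apply to the features, so
$$m\|\bar\alpha-g\,\mathbb ER\|^2+p\|\bar b-\theta\,\mathbb EA\|^2=o(\Lambda).\tag{14}$$

By (13) and (14), the pair $(\sqrt m\,\bar\alpha,\sqrt p\,\bar b)$ solves, up to an error $o(\sqrt\Lambda)$, the system with right-hand side $(\sqrt m\,y,\sqrt p\,h)$ and operator
$$\begin{pmatrix}g^{-1}&\sqrt{mp/N}\,T\\-\sqrt{mp/N}\,T^*&\theta^{-1}\end{pmatrix}.$$
The symmetric part of this operator dominates the identity. So the pair is within $o(\sqrt\Lambda)$ of the exact solution $(\sqrt m\,\alpha_0,\sqrt p\,b_0)$.

For a label source, $\alpha_0=g(y-Ta_\nu)$ and $pb_0/\sqrt N=a_\nu$. Closeness of the second components gives $\nu\|\bar a-a_\nu\|^2=o(\mathcal E(y))$. Closeness of the first components, together with (14), gives $\|T(\bar a-a_\nu)\|^2=o(\mathcal E(y))$.

For the test source, $b_0=\theta e_x$. Since $\mathbb EJ_x=p\langle\psi_x,\bar b\rangle$, part (b) follows from this and (14).

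Finally, the Efron–Stein inequality, (11) and (12) give
$$\operatorname{Var}\hat y(x)\le\frac mN\,\mathbb E\big[\|R^{(1)}\|_4^2\|R_x^{(1)}\|_4^2\big]+\frac pN\,\mathbb E\big[\|A^{[1]}\|_4^2\|A_x^{[1]}\|_4^2\big].$$
By Lemma C.1, the test factors are $O(p/m)$ and $O(1)$ w.o.p. The right side is thus $O((p+m)\mathcal E(y)/N)=O(\mathcal E(y))$. ∎

### C.4 The population residual

For $h\in H$ define the quadratic form
$$\mathcal P(h)=\nu\langle h,(T^*T+\nu)^{-1}h\rangle=\min_\zeta\big(\|h-T^*\zeta\|^2+\nu\|\zeta\|^2\big)=\max_a\Big(2\langle a,h\rangle-\|a\|^2-\frac{\|Ta\|^2}\nu\Big).\tag{15}$$
Let $\mathsf Q$ be the operator that multiplies $w^I$ by $Q_I$ for $I\in[d]^k$.

**Lemma C.4.** *If $\nu\asymp d^{-\kappa}$ and $|x|^2$ tends to an admissible scale, then in $H$*
$$e_x={:}\mathsf Q\pi_k{:}+\sum_{n>k}{:}\pi_n{:}+o(1).$$
*In particular, $\langle\psi_x,e_x\rangle=\Pi_1(x^2)+o(1)$ and $\|e_x\|^2=\Pi_2(x^2)+o(1)$.*

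*Proof.* We bound the minimum in (15) from above and the maximum from below, with $h=\psi_x$.

Let $\pi'=\mu_k(s)\nu^{-1}\mathsf S\mathsf Q\pi_k$. By (8), we can choose $\zeta$ with
$$T^*\zeta=\sum_{n<k}\frac{\mu_n(q)}{\mu_n(s)}\pi_n^\flat+\mu_k(q)(\pi')^\flat .$$
Degrees $n<k$ with $\mu_n(s_\infty)=0$ are omitted from the sum; for these, $\|\pi_n\|_F\to0$ by admissibility. We have $\|\mu_n(q)-\mu_n(s)\|_4\to0$. Hypercontractivity and Lemma A.3(a) then give
$$T^*\zeta=\sum_{n<k}{:}\pi_n{:}+{:}(1-\mathsf Q)\pi_k{:}+o(1).$$
A degree $n<k$ contributes $O(\nu d^n)=o(1)$ to $\nu\|\zeta\|^2$. Degree $k$ contributes $\langle\pi_k,\mathsf Q(1-\mathsf Q)\pi_k\rangle_F+o(1)$, for one of three reasons:

- If $\kappa=1$, then $(\pi')^\flat=\pi'$.
- If $\kappa=k>1$, then $\nu\mathsf S^{-1}$ is bounded in degree $k$.
- If $\kappa<k$, then both quantities are $O(d^{\kappa-k})$.

Thus $\mathcal P(\psi_x)\le\Pi_1(x^2)+o(1)$.

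For the maximum, take $a={:}(\mathsf Q\pi_k)^\sharp{:}+\sum_{k<n\le D}{:}\pi_n^\sharp{:}$. If $\Delta_\Sigma\pi=0$, then $\pi\circ S^{1/2}$ is harmonic, so $\|\pi\|_{L^2(P)}^2=\langle\pi,\mathsf S\pi\rangle_F$. The operator $\mathsf S/\nu$ is bounded in degree $k$ and tends to zero in higher degrees. By (7) and hypercontractivity,
$$\|Ta\|^2/\nu=\langle\pi_k,\mathsf Q(1-\mathsf Q)\pi_k\rangle_F+o(1).$$
So $a$ achieves the value $\Pi_1(x^2)-\sum_{n>D}\|\pi_n\|_F^2-o(1)$.

The maximizer is $e_x$, so strong concavity gives $\|a-e_x\|^2\le\sum_{n>D}\|\pi_n\|_F^2+o(1)$. By Dini's theorem, this tail tends to zero as $D\to\infty$, uniformly for $|x|^2$ in compact subsets of $(0,\infty)$. ∎

### C.5 The self-consistent equation

Let $\tilde g=\mathbb EG_{11}$, $\tilde\theta=\mathbb E\Theta_{11}$ and $\tilde\nu=\gamma/(m\tilde g\tilde\theta)$. Deleting a sample changes $\operatorname{tr}G$ and $\operatorname{tr}\Theta$ by $O(1)$, and hence changes $\tilde g$ and $\tilde\theta$ by $o(1)$.

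By (11), $1-G_{11}=G_{11}J^{(1)}_{x_1}/N$. Apply Lemmas C.2–C.4 with test point $x_1$, and average over $x_1$ using (10) with $\Sigma^*=\Sigma$. With $\Pi_1^0$ evaluated at $\tilde\nu$, we obtain
$$1-\tilde g=\frac pN\big(\tilde g\tilde\theta\,\Pi_1^0+o(1)\big)=\frac{\Pi_1^0+o(1)}{m\tilde\nu}.$$
Since $F^\top F$ and $FF^\top$ have the same nonzero eigenvalues, $p(1-\tilde\theta)=m(1-\tilde g)$.

Thus $\tilde g$ and $\tilde\theta$ are within $o(1)$ of the functions $g(\tilde\nu)$ and $\theta(\tilde\nu)$ in (3), and
$$m\tilde\nu\, g(\tilde\nu)\theta(\tilde\nu)=(1+o(1))\gamma.$$
Both functions are nondecreasing, so $\tilde\nu/\nu\to1$ for the solution $\nu$ of (3). They also have bounded derivatives in $\log\nu$. Lemma C.3 therefore applies with the values $(g,\theta,\nu)$ from (3), which we use from now on.

### C.6 Calculation of the variance

Let $Y_j(x)=\chi_j(|x|^2)x^{\otimes j}$. For a tensor-valued function $Y$, write $\hat Y(x)=\sum_iu_i(x)Y(x_i)$, and let its variance be the sum of the variances of its entries. Averaging over $\beta$ gives
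$$V(x)=\sigma_\varepsilon^2\,\mathbb E|u(x)|^2+\sum_j\operatorname{Var}\hat Y_j(x),\qquad B(x)=\sum_j\big|Y_j(x)-\mathbb E\hat Y_j(x)\big|^2.\tag{16}$$
Below, $u=u(x)$, and $\Pi_r$, $\mathcal U$ and $\mathcal A$ are evaluated at $x^2$.

**Two second moments.** We have
$$J_x/p=\min_{u'}\big(|f_x-Fu'|^2/p+\gamma|u'|^2\big),$$
which is concave in $\gamma$ with derivative $|u|^2$. By Lemmas C.3 and C.4, its expectation is $\theta\Pi_1+o(1)$. This remains true when $\gamma$ is multiplied by any fixed positive constant.

The function $\theta\Pi_1$ has a bounded second derivative in $\log\gamma$. Comparing difference quotients therefore gives $\gamma\mathbb E|u|^2=\gamma\partial_\gamma(\theta\Pi_1)+o(1)$. From (2) and (3),
$$\nu\partial_\nu\Pi_1=\Pi_1-\Pi_2,\qquad\nu\partial_\nu\log g=c_g,\qquad\nu\partial_\nu\log\theta=c_\theta .$$
Hence $\partial_\gamma(\theta\Pi_1)=\mathcal U$, and $\mathbb E|b|^2/p=\theta\Pi_1-\gamma\mathcal U+o(1)=\theta^2\mathcal A+o(1)$.

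On the other hand, (11) and Lemmas C.1 and C.2 give $\mathbb E|b|^2/p=\theta^2\mathbb E\|A_x^{[1]}\|^2+o(1)$. Apply both expressions to the model with $p+1$ features and the same $N$. We conclude that
$$\mathbb E|u|^2=\mathcal U+o(1),\qquad\mathbb E\|A_x-\mathbb EA_x\|^2=\mathcal A-\Pi_2+o(1).\tag{17}$$

**Removing the profiles.** Let $\Phi_j(x)$ be $x^{\otimes j}$ with all entries that have a repeated index set to zero, and put $V_j=\operatorname{Var}\hat\Phi_j(x)$. For any profile $\chi$, the tensor $Y(x)=\chi(|x|^2)x^{\otimes j}$ satisfies $\|Y-\chi(s)\Phi_j\|_{L^2(P)}\to0$. Apply Lemma C.3(a) entrywise, using $\mathcal E(y)\le\|y\|^2+d^{-K}$. This gives $V_j=O(1)$ and
$$\operatorname{Var}\hat Y(x)=\chi(s)^2V_j+o(1).\tag{18}$$

**Degrees $j<\kappa$.** By (7), each entry of $\mu_j(|x|^2)x^{\otimes j}$ has $\mathcal E\lesssim d^{-\kappa}$. The fit of this tensor thus has variance $O(d^{j-\kappa})$. By (18), $\mu_j(s)^2V_j\to0$.

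**Degrees $j>\kappa$.** Write $\Phi=\Phi_j$. The second-moment operator of $\Phi(x_1)$ has norm $O(d^{-j})$. By Lemma C.1, $m|u|^2\lesssim m/\gamma\asymp d^\kappa$ w.o.p., so $m^2\mathbb Eu_1^2\lesssim d^\kappa$. Therefore
$$|\mathbb E\hat\Phi(x)|^2=|m\,\mathbb E[u_1\Phi(x_1)]|^2\lesssim d^{\kappa-j}.$$
In particular $\mathbb E|\hat\Phi(x)|^2=O(1)$, also after deleting a sample.

The fit is affine in the first label. It equals the leave-one-out fit when that label is the leave-one-out prediction. Hence
$$\hat\Phi(x)=\hat\Phi^{(1)}(x)+u_1\big(\Phi(x_1)-\hat\Phi^{(1)}(x_1)\big).$$
By exchangeability,
$$\mathbb E|\hat\Phi(x)|^2=m\mathbb E\big[u_1\langle\Phi(x_1),\hat\Phi^{(1)}(x)\rangle\big]+m\mathbb E\big[u_1^2|\Phi(x_1)|^2\big]-m\mathbb E\big[u_1^2\langle\Phi(x_1),\hat\Phi^{(1)}(x_1)\rangle\big].$$

The first term is $O(d^{(\kappa-j)/2})$ by Cauchy–Schwarz, because $\hat\Phi^{(1)}(x)$ is independent of $x_1$. The second is $s^j\mathbb E|u|^2+o(1)$.

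For the third, hypercontractivity gives $|\langle\Phi(x_1),\Phi(x_l)\rangle|\le d^{\epsilon-j/2}$ w.o.p., for all $l\ne1$ and any fixed $\epsilon>0$. So w.o.p.
$$|\langle\Phi(x_1),\hat\Phi^{(1)}(x_1)\rangle|\le\sqrt m\,|u^{(1)}(x_1)|\,d^{\epsilon-j/2}\lesssim d^{\epsilon+(\kappa-j)/2}.$$
Taking $\epsilon$ small, we obtain $V_j=s^j\mathcal U+o(1)$.

If $\kappa$ is not an integer, then $Q_I\to1$ uniformly and the last term of (5) is $O(d^{\kappa-k})$. Part (a) then follows from (16)–(18) and Assumption 3.

**Degree $j=\kappa=k$.** By (7), the $n$-th chaos of $\psi_{x'}$ is an isometric image of $\mu_n(|x'|^2)x'^{\otimes n}/\sqrt{n!}$. By (18), this chaos contributes $\mu_n(s)^2V_n/n!+o(1)$ to the variance of $A_x$.

Consider the Gram matrix of the parts of the $\psi_{x_i}$ in chaoses above $D$. W.o.p. its off-diagonal entries are $O(d^{-D/4})$, and its diagonal entries are uniformly small for large $D$. Since $m\le d^C$ and $|u|=O(1)$ w.o.p., these chaoses contribute arbitrarily little. Thus (17) gives
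$$\mathcal A-\Pi_2=\frac{\mu_k(s)^2}{k!}V_k+\Omega(s)\,\mathcal U+o(1).$$

From (4) we have $\theta(1+c_\theta)\mathcal A-\Pi_2=\Pi_2^0\,\mathcal U$. Also $1-\theta(1+c_\theta)=(\Pi_1^0-\Pi_2^0)/(p\nu)$. Therefore
$$\frac{\mu_k(s)^2}{k!}V_k=\big(\Pi_2^0-\Omega(s)\big)\mathcal U+\frac{\Pi_1^0-\Pi_2^0}{p\nu}\mathcal A+o(1).$$
If $\chi_k\not\equiv0$, Assumption 3 lets us divide by $\mu_k(s)^2/k!$. This gives
$$V_k=\sum_IS^IQ_I^2\;\mathcal U+\frac{\mu_k(s)^2}{p\nu^2}\sum_I(S^IQ_I)^2\,\mathcal A+o(1).$$
Together with (16)–(18), this proves part (a). ∎

### C.7 Calculation of the bias

We treat each degree in (16) separately. Let $Y_{j,\nu}$ be the entrywise population ridge fit of $Y_j$, and write $t=|x|^2$.

**Matched degrees.** Suppose $\chi_j=c\mu_j$. By (7), the $I$-th entry of $Y_j$ is $cT{:}w^I{:}$. The $I$-th entries of $Y_j(x)-\mathbb E\hat Y_j(x)$ and $Y_j(x)-Y_{j,\nu}(x)$ are then
$$c\,\langle{:}w^I{:},\mathbb EA_x\rangle\qquad\text{and}\qquad c\,\langle{:}w^I{:},e_x\rangle.$$
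We have $\sum_I\langle{:}w^I{:},a\rangle^2\le j!\,\|a\|^2$ for all $a\in H$. Lemmas C.3(b) and C.4 therefore give both claims of part (b) for this degree.

**Using the sign symmetries.** For other targets $\|a_\nu\|$ can diverge, and Lemma C.3(a) alone does not control the value at $x$. We gain the missing powers of $d$ from coordinate sign changes.

For $\Gamma\subset[d]$, let $H_\Gamma$ consist of the functions that are odd in the coordinates in $\Gamma$ and even in the others. These spaces are orthogonal and invariant under $T^*T$. Let $\mathsf P_n$ be the projection onto $\bigoplus_{|\Gamma|=n}H_\Gamma$, and let $\Gamma(I)$ be the set of indices that occur an odd number of times in $I$.

Changing the sign of one coordinate in all inputs and all weights preserves their law and leaves $F$ unchanged. So for the $I$-th entry of $Y_j$, both $\bar a$ and $a_\nu$ lie in $H_{\Gamma(I)}$.

A set of size $j-2r$ equals $\Gamma(I)$ for $O(d^r)$ tuples $I\in[d]^j$. If $a_I\in H_{\Gamma(I)}$ and $\|a_I\|_\nu^2\le\delta$ for all $I$, Cauchy–Schwarz therefore gives
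$$\sum_I\langle a_I,\psi_x\rangle^2\lesssim\delta M_j,\qquad M_j=\nu^{-1}\sum_{0\le r\le j/2}d^r\,\mathcal P(\mathsf P_{j-2r}\psi_x).\tag{19}$$

**Lemma C.5.** *Assume condition (iii). Let $n\le\kappa$ have the parity of $j$, and put $L=L_n$. Then*
$$\mathcal P(\mathsf P_n\psi_x)\lesssim\nu d^{\,n+L}+d^{-L-1}.$$

*Proof.* If $n=\kappa$, this follows from $\mathcal P(h)\le\|h\|^2$. Assume $n<\kappa$.

*Step 1: high degrees.* Let $v=x^2/t$, a probability vector with $|v|^2\lesssim1/d$. By (7), $\|\mathsf P_n\pi_{n+2l}\|_F^2$ equals $\|\pi_{n+2l}\|_F^2$ times the probability that exactly $n$ indices occur an odd number of times in $n+2l$ independent draws from $v$. We claim that for fixed $l_0$, this probability is $O(d^{-l_0})$ uniformly in $l\ge l_0$.

Condition on all but the last $n+2l_0$ draws, and let $\Gamma'$ be the set of indices with odd count so far. The event is impossible unless $|\Gamma'|\le2n+2l_0$. It also requires at least $2l_0$ of the last draws either to lie in $\Gamma'$ or to coincide with another of the last draws.

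One draw lies in $\Gamma'$ with probability $O(|v|)$. A block of $c\ge2$ draws coincides with probability $\sum_iv(i)^c\le|v|^c$. A union bound over the finitely many patterns gives $O(|v|^{2l_0})$, as claimed.

Hence the chaoses of $\mathsf P_n\psi_x$ above $n+2L$ have total squared norm $O(d^{-L-1})$. For $l\le L$ we have $\|\mathsf P_n\pi_{n+2l}\|_F\lesssim d^{-l/2}$.

*Step 2: low degrees.* Expand the remaining Wick polynomials using ${:}\pi{:}=e^{-\Delta/2}\pi$ and $\|\Delta\|\lesssim\sqrt d$. Then apply Lemma A.3(b). Parities are preserved, so no degree below $n$ occurs. The result is
$$\sum_{l+r\le L}q^r\eta_{l,r},\qquad\eta_{l,r}\text{ harmonic of degree }n+2l,\qquad\|\eta_{l,r}\|_F\lesssim d^{-l/2}.$$

If $\mu_{n+2l}\equiv0$, then all higher coefficients of that parity vanish identically, because $\mu_i'=\mu_{i+2}/2$. In that case $\eta_{l,r}=0$. Otherwise $n+2l$ is nondegenerate. Since $L_{n+2l}=L-l$, there are bounded constants $c_i$ with
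$$\Big\|q^r-\sum_{i\le L-l}c_i\,q^i\mu_{n+2l+2i}(q)\Big\|_4^2\lesssim d^{-(L-l+1)}.$$
By hypercontractivity, making this replacement in $q^r\eta_{l,r}$ causes a squared error $O(d^{-L-1})$. By (8), each resulting term $\mu_{n+2l+2i}(q)\,q^i\eta_{l,r}$ equals $T^*\zeta$ for some $\zeta$ with
$$\|\zeta\|^2\lesssim d^{\,n+2l+2i}\,\|q^i\eta_{l,r}\|_F^2\lesssim d^{\,n+l+i}\le d^{\,n+L}.$$
When $\kappa=1$, only degree zero occurs here, so no bound on $\Sigma^{-1}$ is needed. The minimum in (15) now gives the lemma. ∎

Under (iii), for $j\le\kappa$ and $L=L_j$, we have $L_{j-2r}=L+r$. Lemma C.5 thus yields
$$M_j\lesssim d^{\,j+L}+d^{\,\kappa-L-1}.\tag{20}$$

**Degrees $j<\kappa$ under (iii).** Write $\mathcal J_j\chi_j(t)=\sum_{l\le L}c_lt^l\mu_{j+2l}(t)$. For the $I$-th entry $y$ of $Y_j$, put
$$a^0=\sum_{l\le L}c_l\,{:}|w|^{2l}w^I{:}\in H_{\Gamma(I)}.$$
By (7), $(Ta^0)(x')=\mathcal J_j\chi_j(|x'|^2)\,x'^I$ for every $x'\ne0$. Moreover $\|a^0\|^2\lesssim d^L$ and $\|y-Ta^0\|^2\lesssim d^{-j-L-1}$.

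Set $\delta=d^{L-\kappa}+d^{-j-L-1}$. The objective $\|y-Ta\|^2+\nu\|a\|^2$ exceeds its minimum by $\|a-a_\nu\|_\nu^2$. Together with Lemma C.3(a), this gives
$$\mathcal E(y)\lesssim\delta,\qquad\|a^0-a_\nu\|_\nu^2\lesssim\delta,\qquad\|\bar a-a_\nu\|_\nu^2=o(\delta).$$
By (20),
$$\delta M_j\lesssim d^{\,j+2L-\kappa}+d^{-1}+d^{\,\kappa-j-2L-2}.$$
This is always $O(1)$, and it is $o(1)$ unless $\kappa=j+2L$. By (19), $\mathbb E\hat Y_j(x)=Y_{j,\nu}(x)+o(1)$ in all cases. When $\kappa\ne j+2L$, we also get $Y_{j,\nu}(x)=\mathcal J_j\chi_j(t)\,x^{\otimes j}+o(1)$, as (6) requires.

**The remaining degrees.** Suppose that every entry $y$ of a tensor $\chi(|x|^2)x^{\otimes j}$ has $\|y\|^2\lesssim\delta$, where $\delta$ is a power of $d$. Then $\|a_\nu\|_\nu^2$ and $\|\bar a\|_\nu^2$ are $O(\delta)$. If $\delta M_j\to0$, then by (19) both the mean fit and the population fit of this tensor tend to zero at $x$. We apply this observation in three cases.

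- *Condition (iii) with $j=\kappa$.* Subtract the matched profile $\chi_j(s)\mu_j/\mu_j(s)$. The remainder vanishes at $s$, so we may take $\delta=d^{-j-1}$. By (20), $\delta M_j=O(1/d)$. By Lemma C.4, the $I$-th entry of the fit of the matched part is $\chi_k(s)\mu_k(t)\mu_k(s)^{-1}(1-Q_I)x^I$, up to a total error $o(1)$. This gives the middle term of (6).

- *Condition (ii).* Make the same subtraction. Now $\delta=d^{-2}$ and $M_1\le\|\psi_x\|^2/\nu\lesssim d^\kappa$, so $\delta M_1\to0$. The matched part gives the middle term of (6) if $\kappa=1$, and the term containing $\mathcal J_1\chi_1$ if $1<\kappa<2$.

- *Condition (iii) with $j>\kappa$.* Take $\delta=d^{-j}$, and consider the term of $\delta M_j$ with $n=j-2r$. If $n>\kappa$, it is $O(d^{\kappa-n-r})=o(1)$. If $n\le\kappa$, then $r\ge L_n+1$, and Lemma C.5 bounds it by a constant times $d^{L_n-r}+d^{\kappa-n-2L_n-2}=o(1)$. So this degree contributes $\chi_j(t)^2t^j+o(1)$. This agrees with (6), including when $j=k>\kappa$, since then $S^I/\nu\to0$ uniformly.

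Summing over $j$ proves part (b). ∎

### C.8 Proof of Proposition 6.1

Admissibility entered the proof of part (a) only through Lemma C.4. The proof of that lemma applies unchanged to $\psi_x-\mu_0(t)$, so it remains to treat the constant function $1\in H$.

Since $\mu_0(s)=0$ and $\mu_0'=\mu_2/2$,
$$(T1)(x')=\mu_0(|x'|^2)=\tfrac12\mu_2(s)(|x'|^2-s)+\zeta(x'),\qquad\|\zeta\|=O(1/d).$$
Gaussian integration by parts gives, in $H$,
$$T^*(|x'|^2-s)=\mu_2(q)\,w^\top S^2w=\mu_2(s)\operatorname{tr}S^2+o(1/d).$$
Therefore
$$(T^*T+\nu)1=\big(\nu+\tfrac12\mu_2(s)^2\operatorname{tr}S^2\big)1+T^*\zeta+o(1/d).$$
We have $\nu\asymp1/d$ and $\|(T^*T+\nu)^{-1}T^*\|\le\nu^{-1/2}$. It follows that $\nu(T^*T+\nu)^{-1}1=Q_\circ1+o(1)$.

So $\langle\psi_x,e_x\rangle$ gains the term $\mu_0(t)^2Q_\circ$, and $\|e_x\|^2$ gains $\mu_0(t)^2Q_\circ^2$. The training quantities $\Pi_r^0$ are unchanged, and the identity $\nu\partial_\nu\Pi_1=\Pi_1-\Pi_2$ still holds. Sections C.5 and C.6 then apply with the modified $\Pi_r$. ∎
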